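# Statistical Parity at an Exponential Price

Claude

*Autonomous unpublished manuscript*

## Abstract

Pasteris, Hicks and Mavroudis showed that a contextual bandit with unstructured actions can keep exact statistical parity on every trial and still match the regret of EXP4. We ask whether parity remains free when the actions have structure that a learner could exploit. It does not. With $M$ protected groups, $N$ contexts and convex losses on an interval, an unconstrained learner has regret $\tilde O(\sqrt{MNT})$. Under parity the minimax regret is $\tilde\Theta(\sqrt{N^MT})$ for large $T$, although the comparator obeys parity too. In dimension $M=\lceil\log_2T\rceil$, parity raises the regret from $\tilde O(\sqrt T)$ to $\tilde\Omega(T)$. Our upper bound comes from a meta-algorithm for arbitrary loss classes, and we show that linear losses avoid the exponential factor. Finally, we classify all finite partial monitoring games under parity, identifying those for which it turns $\sqrt T$ regret into $T^{2/3}$.

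## 1 Introduction

A policy has *statistical parity* if the distribution of its action is the same in every protected group. The algorithm SPEW of Pasteris, Hicks and Mavroudis [14] plays such a policy on every trial. Against comparators with parity, it has the regret bound of one copy of EXP4 [4] per group. In this sense parity costs nothing to learn.

SPEW treats its $K$ actions as unrelated, which suits neither of the following examples. In the first, a lender sets a credit limit. There is a continuum of actions, but the loss is convex in the limit, so an unconstrained learner attains $\sqrt T$ regret [7]. In the second, a clinic chooses a dose and learns only whether it was too low. This is a subgradient of the absolute error, and again $\sqrt T$ regret is attainable.

Can a learner that obeys parity still exploit such structure? We know of no earlier work on this question. The authors of [14] suggest that their method may extend to wider families of gradient-based learners. Our results mark how far any extension can go.

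1. **Bandit feedback.** A bandit algorithm with high-probability regret $B\sqrt T$, for any class of losses, can be made exactly fair with regret $\tilde O(B\sqrt{N^MT})$ (Theorem 4.1).
2. **Convex losses.** The factor $\sqrt{N^M}$ is necessary up to logarithms, even on an interval and with i.i.d. data (Theorem 5.2).
3. **Linear losses.** Here the bound of SPEW holds with the dimension in place of $K$ (Theorem 5.3).
4. **General feedback.** A finite game admits $O(\sqrt T)$ regret under parity exactly when every two Pareto-optimal actions can be compared using their own feedback (Theorem 6.1). The dosing example fails this test, and its regret becomes $\Theta(T^{2/3})$.

The exponential factor has a simple source. A fair policy amounts to matching individuals into tuples, with one member from each group, and giving every member of a tuple the same action. Convexity helps to find the best action for a given tuple. We show that it need not help to choose among the $N^M$ tuples, because each tuple can have its own optimal action, near which a small improvement is hidden.

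Allowing small violations of the constraint does not remove this obstacle. Our lower bound for convex losses applies to every algorithm, fair or not, and bounds the sum of its regret and its cumulative violation.

Earlier work is discussed in Appendix A.

## 2 Notation

We write $[n]=\{1,\dots,n\}$, $\Delta_{\mathcal X}$ for the distributions on $\mathcal X$, $\delta_x$ for a point mass and $\mathbb 1[\cdot]$ for an indicator. For a function $f$ and a distribution $P$ we write $f(P)=\int f\,dP$. Total variation distance is TV and relative entropy is KL. A tilde on $O$, $\Omega$ or $\Theta$ hides powers of $\log T$.

## 3 Problem Description

The groups are $\mathcal C=[M]$ and the contexts are $\mathcal V=\{0,\dots,N-1\}$, where $M,N\ge2$. Group $c$ has a known context distribution $\mu(c,\cdot)$ of full support. The action set $\mathcal A$ is finite or a Borel subset of $\mathbb R^d$.

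A *policy* $\pi$ assigns a distribution $\pi(c,v)\in\Delta_{\mathcal A}$ to each pair $(c,v)$. Put

$$q_c^\pi=\sum_v\mu(c,v)\pi(c,v),\qquad \bar q^\pi=\frac1M\sum_cq_c^\pi,\qquad \operatorname{dis}(\pi)=\frac1M\sum_c\mathrm{TV}(q_c^\pi,\bar q^\pi).$$

The policy has statistical parity, or is *fair*, if $\operatorname{dis}(\pi)=0$. Passing the action through a Markov kernel that does not depend on $(c,v)$ preserves fairness.

A *game* consists of an outcome set $\mathcal Y$, a loss $L:\mathcal A\times\mathcal Y\to[0,1]$ and a signal function $S$ on $\mathcal A\times\mathcal Y$. An adversary fixes $(c_t,v_t,y_t)_{t\le T}$ in advance, and we write $\ell_t=L(\cdot,y_t)$. On trial $t$:

1. The learner selects a policy $\pi_t$.
2. It sees $(c_t,v_t)$ and draws $a_t\sim\pi_t(c_t,v_t)$.
3. It observes $S(a_t,y_t)$.

Under *bandit feedback* the signal is $\ell_t(a_t)$. The regret against a policy $\tilde\pi$ is

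$$\operatorname{Reg}(\tilde\pi)=\mathbb E\sum_t\ell_t(a_t)-\sum_t\ell_t(\tilde\pi(c_t,v_t)).$$

Let $R_T^{\rm fair}$ be the minimax regret when $\tilde\pi$ and every $\pi_t$ must be fair. Let $R_T^{\rm free}$ be the minimax regret when neither is constrained.

## 4 The Algorithm

This section assumes bandit feedback. We call the meta-algorithm SPOT (Statistical Parity Over Tuples).

### 4.1 The base algorithm

For $B\ge1$, call a class of loss functions *$B$-learnable* if for each horizon $n\le T$ there is a bandit algorithm, without contexts, such that

$$\mathbb E\max_{0\le m\le n}\sum_{i\le m}\big(\ell_i(a_i)-\ell_i(a)\big)\le B\sqrt n\tag{1}$$

for every fixed sequence from the class and every action $a$. The usual high-probability regret bounds imply (1), as shown in Appendix D.1. Running the base algorithm separately for each $(c,v)$, with doubling horizons, gives $R_T^{\rm free}\le4B\sqrt{MNT}$.

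### 4.2 Tuples

A *tuple* $\tau\in\mathcal V^M$ names one context per group. There are $J=N^M$ tuples. Let $\mathcal W$ be the set of distributions $w$ on tuples with $\sum_{\tau:\tau_c=v}w_\tau=\mu(c,v)$ for all $(c,v)$. Lemma B.1 shows that the fair policies are exactly those of the form

$$\pi(c,v)=\frac1{\mu(c,v)}\sum_{\tau:\tau_c=v}w_\tau P_\tau,\qquad w\in\mathcal W,\quad P_\tau\in\Delta_{\mathcal A}.\tag{2}$$

Put $k_t(\tau)=\mathbb 1[\tau_{c_t}=v_t]/\mu(c_t,v_t)$, so that $\sum_\tau w_\tau k_t(\tau)=1$ for all $w\in\mathcal W$.

### 4.3 Pseudocode

Let $w_1$ maximise $\sum_\tau\ln w_\tau$ over $\mathcal W$, and let $\mathcal W'=\{w\in\mathcal W:w\ge w_1/T\}$. Put

$$\Lambda=1+\lceil\log_2T\rceil,\qquad \eta=\frac1{4B}\sqrt{\frac{J\Lambda}T},\qquad D(u,w)=\sum_\tau\Big(\frac{u_\tau}{w_\tau}-1-\ln\frac{u_\tau}{w_\tau}\Big).$$

Each tuple has a *learner*, which runs the base algorithm with horizons $1,2,4,\dots$ in turn, using a fresh random seed for each run. A learner keeps proposing the same action until it is *fed* a loss. On trial $t$, SPOT does the following.

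1. For each $\tau$, let $\theta_{t,\tau}$ be the largest number $2^{-j}w_{1,\tau}$, with $j\ge0$ an integer, that is at most $\min_{s\le t}w_{s,\tau}$.
2. If $t=1$ or $\theta_{t,\tau}\ne\theta_{t-1,\tau}$, a new *phase* of $\tau$ begins. In that case restart its learner from horizon 1 and set $h_{t,\tau}=1/(4\eta\theta_{t,\tau})$. Otherwise set $h_{t,\tau}=0$.
3. Let $x_{t,\tau}$ be the action proposed by the learner of $\tau$.
4. Receive $(c_t,v_t)$. Draw $\tau_t=\tau$ with probability $w_{t,\tau}k_t(\tau)$, and play $a_t=x_{t,\tau_t}$.
5. With probability $\theta_{t,\tau_t}/w_{t,\tau_t}$, feed $\ell_t(a_t)$ to the learner of $\tau_t$.
6. Set $\hat\ell_{t,\tau}=\mathbb 1[\tau=\tau_t]\,\ell_t(a_t)/w_{t,\tau}$ and
$$w_{t+1}=\operatorname*{argmin}_{w\in\mathcal W'}\ \eta\langle w,\hat\ell_t-h_t\rangle+D(w,w_t).$$

### 4.4 Description

The policy played is (2) with $w=w_t$ and $P_\tau=\delta_{x_{t,\tau}}$, so it is fair. Step 5 makes the rate at which a learner is fed independent of $w_t$ within a phase. A rarely fed learner has large regret, and the bonus $h_t$ compensates for this. The design adapts corralling [1], with a bonus as in [9], to the polytope $\mathcal W$.

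### 4.5 Performance

**Theorem 4.1.** *For every $B$-learnable class and every $\mu$, SPOT plays only fair policies and satisfies $\operatorname{Reg}(\tilde\pi)\le18B\sqrt{N^M\Lambda T}$ for every fair $\tilde\pi$.*

The proof is in Appendix B. SPOT maintains $N^M$ weights, so it is computationally efficient only when there are few groups.

## 5 Examples

Proofs for this section are in Appendix D.

### 5.1 Convex losses

Let $\mathcal A=[0,1]^d$, let the losses be arbitrary convex functions into $[0,1]$, and assume bandit feedback.

**Theorem 5.1.** *For every $\mu$ we have $R_T^{\rm free}=\tilde O(d^{9.5}\sqrt{MNT})$ and $R_T^{\rm fair}=\tilde O(d^{9.5}\sqrt{N^MT})$.*

For comparison, SPEW on a grid gives order $T^{(d+1)/(d+2)}$ for Lipschitz losses. Our main result is that the gap between the two bounds of Theorem 5.1 is real.

**Theorem 5.2.** *There is an absolute constant $c_0>0$ with the following property. Let $\mu$ be uniform and $N^{M-1}\ge16$. For every algorithm, fair or not, there are a sequence of trials and a fair $\tilde\pi$ such that $\operatorname{Reg}(\tilde\pi)+\mathbb E\sum_t\operatorname{dis}(\pi_t)$ is at least*

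*(i) $\ \dfrac{c_0}M\sqrt{N^MT}$, if $T\ge M^2(4N)^{5M}$, in any dimension $d\ge1$;*

*(ii) $\ \dfrac{c_0}M\min\Big\{\sqrt{N^MT},\ \dfrac T{MN^2}\Big\}$, for every $T$, if $d\ge M$.*

In (i) we have $M\le\log_2T$. Hence, for every fixed $d$ and all $T$ in that range,

$$R_T^{\rm fair}=\tilde\Theta\big(\sqrt{N^MT}\big).$$

Taking $N=2$ and $d=M=\lceil\log_2T\rceil$ in (ii) gives

$$R_T^{\rm free}=\tilde O(\sqrt T),\qquad R_T^{\rm fair}=\Omega(T/\log^2T).$$

We do not determine the optimal power of $d$, nor the rate at shorter horizons when $d<M$.

### 5.2 Linear losses and on-policy estimators

The exponential factor disappears when losses can be estimated without steering exploration differently in different contexts.

Let $|\mathcal A|=K$ be finite and let $\mathcal B\subseteq\mathcal A$. A *$(\gamma,V,G)$-estimator* has two parts. The first is a fixed kernel $\Gamma:\mathcal B\to\Delta_{\mathcal A}$ with $L(\Gamma(b),y)\le L(b,y)+\gamma$ for all $b,y$. The second gives, for each $\xi\in\Delta_{\mathcal B}$ of full support, estimates $\hat L(b)\ge-G$ computed from an action and its signal. We require that for every $y$, when the action is drawn from $\Gamma\xi=\sum_b\xi(b)\Gamma(b)$,

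$$\mathbb E\hat L(b)-L(b,y)\ \text{ does not depend on } b,\qquad \mathbb E\sum_b\xi(b)\hat L(b)^2\le V.$$

As in [14], an *expert* is a map $e:\mathcal V\to\mathcal B$. Fix a prior $\vartheta$ of full support on the experts.

**Theorem 5.3.** *Suppose that a $(\gamma,V,G)$-estimator exists, $0<\eta\le1/8$ and $2\eta G\le1$. There is a fair algorithm, making the same calls to HEDGE as SPEW, with the following guarantee. If $\tilde\pi$ is fair and $\tilde\pi(c,v)$ is the law of $e(v)$ under $e\sim\vartheta^*_c$, then*

$$\operatorname{Reg}(\tilde\pi)\le\frac\Phi\eta+(4V+8)\eta T+\gamma T,\qquad\Phi=\sum_c\mathrm{KL}(\vartheta_c^*\|\vartheta).$$

*For linear losses on a finite set $\mathcal A\subset\mathbb R^d$ with bandit feedback, this gives $\Phi/\eta+18\eta dT$.*

A uniform prior has $\Phi\le MN\ln K$. Linear losses therefore have fair regret $O(\sqrt{MNdT\ln K})$.

## 6 Partial Monitoring

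Now let $\mathcal A$ and $\mathcal Y$ be finite and let $S$ be arbitrary. Write $L_a=L(a,\cdot)\in\mathbb R^{\mathcal Y}$, and let $[a]$ be the set of actions whose loss vector is $L_a$. An action $a$ is *Pareto-optimal* if, for some $p_a\in\Delta_{\mathcal Y}$, the minimisers of $a'\mapsto\langle L_{a'},p_a\rangle$ are exactly $[a]$. Let $\mathcal B$ contain one representative of each Pareto-optimal class.

For $U\subseteq\mathcal A$, let $\mathcal S(U)$ be the span of the vectors $y\mapsto\mathbb 1[S(a,y)=s]$, over all $a\in U$ and all signals $s$. The game is

- *globally observable* if $L_a-L_b\in\mathcal S(\mathcal A)$ for all $a,b\in\mathcal B$;
- *pairwise observable* if $L_a-L_b\in\mathcal S([a]\cup[b])$ for all $a,b\in\mathcal B$.

**Theorem 6.1.** *For every finite game and every $\mu$, with constants depending on both,*

$$R_T^{\rm fair}=\begin{cases}0&\text{if }|\mathcal B|=1,\\ \Theta(\sqrt T)&\text{if }|\mathcal B|>1\text{ and the game is pairwise observable},\\ \Theta(T^{2/3})&\text{if it is globally but not pairwise observable},\\ \Theta(T)&\text{otherwise.}\end{cases}$$

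The proof is in Appendix E. Without parity the same four rates occur, but the condition for $\sqrt T$ is *local* observability, which concerns only neighbouring actions [5, 13]. So parity changes the rate exactly for games that are locally but not pairwise observable.

For the dosing example take $\mathcal A=\mathcal Y=\{1,2,3\}$, $L(a,y)=|a-y|/2$ and $S(a,y)=\mathbb 1[y>a]$. Only consecutive doses are neighbours, and $L_a-L_{a+1}\in\mathcal S(\{a\})$, so $R_T^{\rm free}=\Theta(\sqrt T)$. However, doses 1 and 3 cannot distinguish outcomes 2 and 3, while $L_1-L_3=(-1,0,1)$. Hence $R_T^{\rm fair}=\Theta(T^{2/3})$, already with two groups and two contexts.

## A Literature Review

The closest work is [14]. We use its protocol, and the algorithm behind Theorem 5.3 is a variant of its repair map and surrogate loss. The new point in that theorem is a variance bound for the fairness penalty that does not involve $K$.

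Other notions of fairness are known to make bandits harder. Joseph et al. [11] prove a separation exponential in the dimension for meritocratic fairness, and Huh et al. [10] obtain a $T^{2/3}$ rate for counterfactual fairness. In both cases the constraint depends on the unknown rewards, whereas ours is known exactly. Xue et al. [18] show that a Lipschitz constraint across contexts forces nonparametric rates on linear bandits. Salem et al. [15] study convex bandits under fairness constraints across time.

Representation (2) is the familiar link between barycenters and multi-marginal transport [2], and barycenters describe optimal fair regression [8]. Computing them is NP-hard [3]. Theorem 5.2 is instead information-theoretic and holds in dimension one. Its change-of-measure step follows [4].

Pairwise observability is the *strong local observability* of [16, 17], restricted to Pareto-optimal actions and with duplicates pooled. In those papers it is a sufficient condition for analysing particular algorithms. The lower bound in Appendix E uses the invisible perturbations of [5], together with a second group that pins down the action distribution.

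## B Analysis of the Algorithm

The lemmas below are proved in Appendix C. We may assume $J\Lambda\le T/16$, since otherwise the bound of Theorem 4.1 exceeds $T$. Thus $\eta\le1/(16B)$.

**Lemma B.1.** *A policy is fair if and only if it has the form (2). In that case $\bar q^\pi=\sum_\tau w_\tau P_\tau$.*

**Lemma B.2.** *For every $u\in\mathcal W'$,*

$$\sum_t\langle w_t-u,\hat\ell_t\rangle\le\frac{2J\Lambda}\eta+\eta T-\sum_t\langle u,h_t\rangle.$$

**Lemma B.3.** *For every tuple $\tau$ and every $P\in\Delta_{\mathcal A}$,*

$$\mathbb E\sum_tk_t(\tau)\big(\ell_t(x_{t,\tau})-\ell_t(P)\big)\le\mathbb E\sum_th_{t,\tau}+32\eta B^2\sum_tk_t(\tau).$$

To deduce Theorem 4.1, write $\tilde\pi$ in the form (2) with weights $\tilde w$. Its total loss is $\sum_t\sum_\tau\tilde w_\tau k_t(\tau)\ell_t(P_\tau)$. Replacing $\tilde w$ by $u=(1-1/T)\tilde w+w_1/T\in\mathcal W'$ raises this by at most 1.

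We have $\langle w_t,\hat\ell_t\rangle=\ell_t(a_t)$, and the conditional mean of $\hat\ell_{t,\tau}$ is $k_t(\tau)\ell_t(x_{t,\tau})$. Take expectations in Lemma B.2, and add Lemma B.3 with $P=P_\tau$ and weight $u_\tau$ for each $\tau$. The bonuses cancel and $\sum_\tau u_\tau k_t(\tau)=1$, so

$$\operatorname{Reg}(\tilde\pi)\le1+\frac{2J\Lambda}\eta+33\eta B^2T\le18B\sqrt{J\Lambda T}.\qquad\blacksquare$$

## C Proofs of Lemmas

### C.1 Lemma B.1

If (2) holds, then $q_c^\pi=\sum_\tau w_\tau P_\tau$ for every $c$.

Conversely, let $\pi$ be fair with common action law $q$. For each $c$, the densities $\mu(c,v)\,d\pi(c,v)/dq$ sum to 1 over $v$. Draw $A\sim q$. Given $A$, draw the entries $\tau_c$ independently, using these densities at $A$ as probabilities. Then $\mathbb P(\tau_c=v,\ A\in\cdot)=\mu(c,v)\pi(c,v)$. So (2) holds with $w$ the law of $\tau$ and $P_\tau$ the law of $A$ given $\tau$, chosen arbitrarily if $w_\tau=0$. ∎

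### C.2 Lemma B.2

Put $s_{t,\tau}=\eta w_{t,\tau}(\hat\ell_{t,\tau}-h_{t,\tau})$. On the first trial of a phase we have $w_{t,\tau}<2\theta_{t,\tau}$. Hence $\eta w_{t,\tau}h_{t,\tau}\le1/2$ and $s_{t,\tau}\ge-1/2$ on every trial.

The optimality of $w_{t+1}$ and the three-point identity for Bregman divergences give

$$\eta\langle w_t-u,\hat\ell_t-h_t\rangle\le D(u,w_t)-D(u,w_{t+1})+\sum_\tau\big(s_{t,\tau}(1-r_\tau)-(r_\tau-1-\ln r_\tau)\big),$$

where $r_\tau=w_{t+1,\tau}/w_{t,\tau}$. Maximising a summand over $r_\tau>0$ bounds it by $s_{t,\tau}-\ln(1+s_{t,\tau})\le s_{t,\tau}^2$.

Since $w_t\ge w_1/T$, each tuple has at most $\Lambda$ phases. Therefore

$$\sum_{t,\tau}s_{t,\tau}^2\le\eta^2T+\frac{J\Lambda}4,\qquad\sum_t\langle w_t,h_t\rangle\le\frac{J\Lambda}{2\eta}.$$

The optimality of $w_1$ gives $\sum_\tau(u_\tau/w_{1,\tau}-1)\le0$, so $D(u,w_1)\le J\ln T\le J\Lambda$. Summing over $t$ proves the lemma. ∎

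### C.3 Lemma B.3

Fix a threshold $\theta=2^{-j}w_{1,\tau}$ and consider the phase of $\tau$ with this threshold. On each trial $t$ of the phase, given the past and all seeds drawn so far, the learner is fed with probability $\theta k_t(\tau)$. This number is not random. It is at most 1 for every $t$, because $\theta\le w_{1,\tau}$.

Consider the run with horizon $n=2^i$ in this phase. Condition on the history up to the moment it begins, before its seed is drawn. After the run ends, continue its sequence of feeding indicators up to trial $T$ with independent coins of biases $\theta k_t(\tau)$. The whole sequence is then independent of the seed. It selects a subsequence of the losses, which we cut or pad to length $n$. The run plays on a prefix of this subsequence. By (1), averaged over $a\sim P$, its expected regret against $P$ on the trials where it is fed is at most $B\sqrt n$.

Let $F$ be the number of feeds in the phase. Run $i$ begins only if $2^i\le F+1$, so the sum of $\sqrt{2^i}$ over the runs that begin is at most $4\sqrt{F+1}$. Since $\eta\le1/(16B)$,

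$$4B\sqrt{F+1}\le\frac1{8\eta}+32\eta B^2(F+1)\le\frac1{4\eta}+32\eta B^2F.$$

Consequently

$$\theta\,\mathbb E\sum_{t\in\text{phase}}k_t(\tau)\big(\ell_t(x_{t,\tau})-\ell_t(P)\big)\le\frac{\mathbb P(\text{the phase occurs})}{4\eta}+32\eta B^2\,\mathbb EF.$$

Finally, $\mathbb EF=\theta\,\mathbb E\sum_{t\in\text{phase}}k_t(\tau)$. Divide by $\theta$ and sum over $j$. ∎

## D Details of Examples

### D.1 Convex losses: the upper bound

Theorem 1 of [7] gives an algorithm for convex losses from a convex body in $\mathbb R^d$ into $[0,1]$. Over $n\le T$ rounds, its regret is at most $B_0\sqrt n$ with probability at least $1-1/n$, where $B_0=O(d^{9.5}\log^{7.5}T)$.

Replacing the losses after round $m$ by zero shows that the same bound holds for the first $m$ rounds, with the same probability. Take a union bound over the at most $\sqrt n$ positive multiples of $\lceil\sqrt n\rceil$ up to $n$. Except with probability $1/\sqrt n$, every prefix then has regret at most $(B_0+1)\sqrt n$. So (1) holds with $B=B_0+2$, and Section 4 gives Theorem 5.1. ∎

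### D.2 Convex losses: the lower bound

We first construct losses under which all tuples are equally good but have different optimal actions.

For $\kappa,r\in(0,1]$, a *$(\kappa,r)$-tie* consists of functions $f_{c,v}:\mathcal A\to[-\frac14,\frac14]$ and points $z_\tau\in\mathcal A$ such that:

- each $f_{c,v}(a)-\kappa\|a\|^2$ is convex;
- distinct tuples satisfy $\|z_\tau-z_{\tau'}\|\ge2r$;
- each $\bar f_\tau=\frac1M\sum_cf_{c,\tau_c}$ satisfies $\bar f_\tau(z_\tau)=0$ and $\bar f_\tau(a)\ge\kappa\|a-z_\tau\|^2$ for all $a$.

**Lemma D.1.** *On $[0,1]^M$ there is a tie with $\kappa r^2=1/(32MN^2)$.*

*Proof.* Take $z_\tau=\tau/N$ and

$$f_{c,v}(a)=\frac18\Big(\frac{\|a\|^2}M-\frac{2a_cv}N+\frac{v^2}{N^2}\Big).$$

Then $\bar f_\tau(a)=\|a-z_\tau\|^2/(8M)$, so $\kappa=1/(8M)$ and $r=1/(2N)$ work. ∎

On an interval the groups cannot use separate coordinates, so we give them separate scales.

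**Lemma D.2.** *On $[0,1]$ there is a tie with $\kappa r^2=1/\big(16M(32N^2)^M\big)$.*

*Proof.* Let $\lambda=1/(4N)$. For a word $\sigma\in\mathcal V^k$ with $0\le k\le M$, put

$$z_\sigma=\sum_{i\le k}\sigma_i\lambda^i\in[0,\tfrac14],\qquad A_\sigma(a)=2^{-k}(2z_\sigma a-z_\sigma^2).$$

The empty word has $A_\emptyset=0$, and every word has $|A_\sigma|\le1/4$ on $[0,1]$. Words of length $k$ give distinct multiples of $\lambda^k$, so we take $r=\lambda^M/2$. With $\kappa=2^{-M}/(4M)$, and writing $\sigma v$ for concatenation, define

$$g_{c,v}=\max_{\sigma\in\mathcal V^{c-1}}(A_\sigma-A_{\sigma v}),\qquad f_{c,v}(a)=\tfrac14g_{c,v}(a)+\kappa a^2.$$

Each $g_{c,v}$ is a maximum of affine functions, hence convex, and $|f_{c,v}|\le1/4$.

Fix $\tau$ and choose $\sigma=(\tau_1,\dots,\tau_{c-1})$ in each maximum. The sum telescopes:

$$\sum_cg_{c,\tau_c}(a)\ge-A_\tau(a).\tag{3}$$

Hence $\bar f_\tau(a)\ge\kappa(a-z_\tau)^2$.

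It remains to show equality in (3) at $a=z_\tau$. With $\alpha=v\lambda^c$, expanding gives

$$2^c\big(A_\sigma(a)-A_{\sigma v}(a)\big)=a^2+2\alpha^2-(a+\alpha-z_\sigma)^2.$$

So the maximum is attained by any $\sigma$ for which $z_\sigma$ is nearest to $a+\alpha$. For $a=z_\tau$, $v=\tau_c$ and $\sigma=(\tau_1,\dots,\tau_{c-1})$, both $a-z_\sigma$ and $\alpha$ lie in $[0,\lambda^{c-1}/4]$. The candidate points are at least $\lambda^{c-1}$ apart, so this $\sigma$ is a nearest one. ∎

The next lemma supplies noise that keeps losses convex and bounded.

**Lemma D.3.** *Let $Z$ be uniform on $[0,1]$, and let $Q_s$ be the law of $Z+sZ(1-Z)$. For $|s|,|s'|\le1/2$, $Q_s$ is supported on $[0,1]$ and $\mathrm{KL}(Q_s\|Q_{s'})\le216(s-s')^2$.*

*Proof.* The map $z\mapsto y=z+sz(1-z)$ is an increasing bijection of $[0,1]$. Its squared derivative is $(1+s)^2-4sy\in[\frac14,\frac94]$. So $Q_s$ has density $p_s(y)=((1+s)^2-4sy)^{-1/2}\ge2/3$, and $|\partial_sp_s(y)|\le8|1+s-2y|\le12$. Now use $\mathrm{KL}\le\int(p_s-p_{s'})^2/p_{s'}$. ∎

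**Lemma D.4.** *Suppose that $\mu$ is uniform, $J\ge16N$ and a $(\kappa,r)$-tie exists. Let $\varepsilon=\min\{\kappa r^2/4,\ \sqrt{J/T}/120\}$. For every algorithm, some sequence of trials and some fair $\tilde\pi$ satisfy*

$$\operatorname{Reg}(\tilde\pi)+\mathbb E\sum_t\operatorname{dis}(\pi_t)\ge\frac{\varepsilon T}{48M}.$$

*Proof.* **The environment.** The open balls $U_\tau$ of radius $r$ about the points $z_\tau$ are disjoint. Put $\varphi_\tau(a)=(1-\|a-z_\tau\|^2/r^2)_+^2$. *Mark* each tuple independently with probability $p=N/(2MJ)$, and let $\zeta_\tau$ indicate that $\tau$ is marked. Set

$$f^\zeta_{c,v}=f_{c,v}-\varepsilon\sum_\tau\zeta_\tau\varphi_\tau.$$

Each $\varphi_\tau$ is continuously differentiable, and its Hessian in $U_\tau$ is at most $8r^{-2}I$. Since $8\varepsilon/r^2\le2\kappa$, each $f^\zeta_{c,v}$ is convex. Also $|f^\zeta_{c,v}|\le1/2$.

Draw the pairs $(c_t,v_t)$ and numbers $Z_t\in[0,1]$ independently and uniformly, and let

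$$\ell_t=Z_t+Z_t(1-Z_t)f^\zeta_{c_t,v_t}.$$

This is a convex function into $[0,1]$. Given the marks, a policy $\pi$ has expected loss $\frac12+\frac16\Psi(\pi)$, where

$$\Psi(\pi)=\frac1{MN}\sum_{c,v}f^\zeta_{c,v}(\pi(c,v)).$$

For a fair policy written as in (2),

$$\Psi(\pi)=\sum_\tau w_\tau\int\Big(\bar f_\tau-\varepsilon\sum_{\tau'}\zeta_{\tau'}\varphi_{\tau'}\Big)dP_\tau.\tag{4}$$

**The comparator.** Call a marked tuple *isolated* if no other marked tuple agrees with it in any coordinate. By a union bound, a marked tuple is isolated with probability at least $1-pMJ/N=1/2$.

Extend the isolated tuples to a list of $N$ tuples that uses each context exactly once in each coordinate. Let $\tilde\pi$ be the policy (2) with $w$ uniform on this list and $P_\tau=\delta_{z_\tau}$. By (4),

$$\mathbb E\,\Psi(\tilde\pi)\le-\frac{\varepsilon pJ}{2N}.\tag{5}$$

**A single policy.** The integrand in (4) is at least $-\varepsilon\zeta_\tau$ on $U_\tau$. Outside $U_\tau$ it is at least $\kappa r^2-\varepsilon\ge0$. Moreover $w_\tau P_\tau(U_\tau)\le\min\{\bar q^\pi(U_\tau),1/N\}$. This proves, for fair $\pi$, that

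$$\Psi(\pi)+\operatorname{dis}(\pi)\ge-\varepsilon\sum_\tau\zeta_\tau\min\{\bar q^\pi(U_\tau),1/N\}.\tag{6}$$

For a general $\pi$, modify the action in each group $c$ by a maximal coupling of $q_c^\pi$ with $\bar q^\pi$. The result is fair, has the same $\bar q^\pi$, and changes $\Psi$ by at most $\operatorname{dis}(\pi)$. So (6) holds for every policy.

**Change of measure.** Put

$$X_\tau=\sum_t\min\{\bar q^{\pi_t}(U_\tau),1/N\},\qquad n_\tau=\mathbb E\Big[\sum_t\bar q^{\pi_t}(U_\tau)\ \Big|\ \zeta_\tau=0\Big].$$

Then $0\le X_\tau\le T/N$. Since the balls are disjoint and $p\le1/2$, we have $\sum_\tau n_\tau\le2T$.

Consider the joint law of the history, the learner's randomness and the other marks. Changing $\zeta_\tau$ affects an observation only when $a_t\in U_\tau$, which has conditional probability $\bar q^{\pi_t}(U_\tau)$. By the chain rule and Lemma D.3, the relative entropy of the law given $\zeta_\tau=0$ with respect to the law given $\zeta_\tau=1$ is at most $216\varepsilon^2n_\tau$. Pinsker's inequality gives

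$$\mathbb E[X_\tau\mid\zeta_\tau=1]\le n_\tau+\frac TN\varepsilon\sqrt{108n_\tau}.$$

Sum over $\tau$ and apply Cauchy–Schwarz. Using $J\ge16N$ and the choice of $\varepsilon$,

$$\mathbb E\sum_\tau\zeta_\tau X_\tau\le pT\Big(2+\frac{15\varepsilon\sqrt{JT}}N\Big)\le\frac{pTJ}{4N}.$$

With (5) and (6), this yields

$$6\,\mathbb E\operatorname{Reg}(\tilde\pi)+\mathbb E\sum_t\operatorname{dis}(\pi_t)\ge\frac{\varepsilon pTJ}{4N}=\frac{\varepsilon T}{8M}.$$

Divide by 6 and use $\operatorname{dis}\ge0$. The sequence and the comparator are independent of the learner's randomness, so some realisation of them satisfies the claim. ∎

**Proof of Theorem 5.2.** Projecting actions onto their first coordinates does not increase $\operatorname{dis}$. It therefore suffices to treat $d=1$ in (i) and $d=M$ in (ii).

Part (ii) follows from Lemmas D.1 and D.4. For (i), use the tie of Lemma D.2. The condition on $T$ says that $\sqrt{J/T}\le16\kappa r^2$, so Lemma D.4 applies with $\varepsilon=\sqrt{J/T}/120$. ∎

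### D.3 On-policy estimators

**The algorithm.** For each group, keep a distribution $\vartheta_{t,c}$ over experts, starting from $\vartheta$. Let $\xi_t(c,v)$ be the law of $e(v)$ under $\vartheta_{t,c}$. Put

$$\omega_{t,c}=\sum_v\mu(c,v)\xi_t(c,v),\qquad m_t(b)=\max_c\omega_{t,c}(b),\qquad\beta_t=\sum_bm_t(b)-1\ge0.$$

Let $c_t^*(b)$ be a group attaining $m_t(b)$.

With probability $1/(1+\beta_t)$ the trial is *raw*, and we draw $b_t\sim\xi_t(c_t,v_t)$. Otherwise we draw $b_t\sim(m_t-\omega_{t,c_t})/\beta_t$. We then play $a_t\sim\Gamma(b_t)$. In every group the law of $b_t$ is $m_t/(1+\beta_t)$, so the policy is fair.

On a raw trial, let $\hat L_t$ be the estimate associated with $\xi_t(c_t,v_t)$. Define

$$g_{t,c}(e)=\sum_v\mu(c,v)\mathbb 1[c_t^*(e(v))=c]\in[0,1],$$

$$\nu_{t,c}(e)=\mathbb 1[c=c_t,\ \text{raw},\ \beta_t\le1]\,(1+\beta_t)\hat L_t(e(v_t))+2g_{t,c}(e).$$

Update $\vartheta_{t+1,c}\propto\vartheta_{t,c}\exp(-\eta\nu_{t,c})$. Since $\nu_{t,c}(e)$ is a sum of functions of the individual values $e(v)$, a trial needs $M$ queries and $MN$ updates of HEDGE.

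**Proof of Theorem 5.3.** We have $\eta\nu_{t,c}\ge-1$, so the standard exponential weights inequality gives

$$\sum_{t,c}\langle\vartheta_{t,c}-\vartheta_c^*,\nu_{t,c}\rangle\le\frac\Phi\eta+\eta\sum_{t,c}\langle\vartheta_{t,c},\nu_{t,c}^2\rangle.\tag{7}$$

By definition, $\sum_c\langle\vartheta_{t,c},g_{t,c}\rangle=\sum_bm_t(b)=1+\beta_t$. Since $\tilde\pi$ is fair, $\sum_c\langle\vartheta^*_c,g_{t,c}\rangle=\sum_b\bar q^{\tilde\pi}(b)=1$. Let

$$d_t=\mathbb 1[\beta_t\le1]\big(\ell_t(\xi_t(c_t,v_t))-\ell_t(\tilde\pi(c_t,v_t))\big).$$

Trial $t$ contributes $d_t+2\beta_t$ to the left of (7) in conditional expectation. Since $g_{t,c}^2\le g_{t,c}$, it contributes at most $\eta(4V+8+8\beta_t)$ to the right. As $8\eta\le1$,

$$\mathbb E\sum_t(d_t+\beta_t)\le\frac\Phi\eta+(4V+8)\eta T.$$

The expected regret of trial $t$ is at most $d_t+\beta_t+\gamma$. This is trivial if $\beta_t>1$. Otherwise it holds because the trial fails to be raw with probability at most $\beta_t$. The general bound follows.

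For linear losses we use the standard estimator (see [6]). We may assume that $\mathcal B=\mathcal A$ spans $\mathbb R^d$ and that $\eta\le1/(8d)$, since for larger $\eta$ the claimed bound exceeds $T$. By [12] there is $\nu\in\Delta_{\mathcal A}$ with $a^\top(\mathbb E_\nu xx^\top)^{-1}a\le d$ for all $a\in\mathcal A$. Take

$$\gamma=2\eta d,\qquad\Gamma(b)=(1-\gamma)\delta_b+\gamma\nu,\qquad\hat L(b)=b^\top Q^{-1}a\,L(a,y),$$

where $Q=\mathbb E_{\Gamma\xi}xx^\top$. This estimate is unbiased and satisfies $|\hat L(b)|\le d/\gamma$. Its weighted second moment is at most $\sum_b\xi(b)b^\top Q^{-1}b\le d/(1-\gamma)\le2d$. Substituting $G=d/\gamma$ and $V=2d$ proves the claim. ∎

## E Details of the Classification

### E.1 Upper bounds

For a dense set of $p\in\Delta_{\mathcal Y}$, the minimisers of $\langle L_a,p\rangle$ form a single class. By continuity, $\min_{b\in\mathcal B}\langle L_b,p\rangle\le\langle L_a,p\rangle$ for all $a$ and $p$. By the minimax theorem, each action is dominated, outcome by outcome, by a mixture over $\mathcal B$. Substituting these mixtures preserves fairness, so we need only compete with policies supported on $\mathcal B$. This settles the case $|\mathcal B|=1$.

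Suppose the game is globally observable. For $b,b'\in\mathcal B$ write

$$L(b,y)-L(b',y)=\sum_a\phi_{b,b'}(a,S(a,y)),\qquad|\phi_{b,b'}|\le H.$$

If the game is pairwise observable, choose $\phi_{b,b'}(a,\cdot)=0$ for $a\notin[b]\cup[b']$.

For $\gamma\le1/2$, let $\Gamma(b)$ be uniform on $[b]$ with probability $1-\gamma$, and uniform on $\mathcal A$ otherwise. Given $\xi$, let $b^*$ be a mode of $\xi$ and put $P=\Gamma\xi$. On playing $a$ and observing $s$, set $\hat L(b)=\phi_{b,b^*}(a,s)/P(a)$. Its mean is $L(b,y)-L(b^*,y)$, and we may take $G=HK/\gamma$.

Apply Theorem 5.3 with a uniform prior, so that $\Phi\le MN\ln K$, and with $T$ large.

- In general we may take $V=H^2K^2/\gamma$. Choosing $\gamma=T^{-1/3}$ and $\eta=T^{-2/3}$ gives $O(T^{2/3})$.
- In the pairwise case, $P(a)\ge\xi(b)/(2K)$ for all $a\in[b]\cup[b^*]$, so we may take $V=2H^2K^3$. Choosing $\eta=T^{-1/2}$ and $\gamma=2HK\eta$ gives $O(\sqrt T)$.

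### E.2 Lower bounds

Assume $|\mathcal B|>1$. We choose distinct $a,b\in\mathcal B$ and $z\in\mathbb R^{\mathcal Y}$ with $\sum_yz_y=0$ and $\langle L_a-L_b,z\rangle\ne0$, as follows.

1. If the game is not globally observable, take a violating pair and $z\perp\mathcal S(\mathcal A)$.
2. If it is globally but not pairwise observable, take a violating pair and $z\perp\mathcal S([a]\cup[b])$.
3. Otherwise take any pair and $z=p_a-p_b$.

In the first two cases $\sum_yz_y=0$ because the spans contain the constant vectors.

Let $g>0$ be such that every action outside $[a]$ is worse than $a$ by at least $g$ under $p_a$, and likewise for $b$. Define $\alpha\in(0,1)$ by $(1-\alpha)g=2\alpha$. Put $m=\mu(1,0)$ and $\chi(v)=\mathbb 1[v=0]-\mu(2,0)$. Let $u$ be uniform on $\mathcal Y$.

**Two environments.** Fix a sign $s\in\{+1,-1\}$ and a small $\varepsilon>0$. The trials are i.i.d. The group is 2 with probability $\alpha$ and is 1 otherwise, and $v_t\sim\mu(c_t,\cdot)$. In group 1 the outcome has law $p_a$ if $v_t=0$, and $p_b$ otherwise. In group 2 it has law $u+s\varepsilon\chi(v_t)z$.

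For a fair policy $\pi$, let $e(\pi)$ be the probability, within group 1, of an action that is not optimal for its context. Let

$$\Delta(\pi)=\sum_v\mu(2,v)\chi(v)\,\mathbb E_{a'\sim\pi(2,v)}\langle L_{a'},z\rangle,\qquad|\Delta(\pi)|\le\|z\|_1.$$

The loss in group 1 exceeds its optimum by at least $g\,e(\pi)$. Group 2 has the same action law as group 1, so its loss is at least

$$\langle mL_a+(1-m)L_b,u\rangle-e(\pi)+s\varepsilon\Delta(\pi).$$

Thus, for a constant $C_0$, the expected loss of $\pi$ is at least $C_0+\alpha\big(e(\pi)+s\varepsilon\Delta(\pi)\big)$, with equality when $e(\pi)=0$.

**Two comparators.** They use only the actions $a$ and $b$. Group 1 plays $a$ exactly when $v=0$. Group 2 plays $a$ with probability $m\pm\min\{m,1-m\}\chi(v)$. Every other group plays $a$ with probability $m$. Both policies are fair and have $e=0$. Their values of $\Delta$ are $\Delta_0$ and $-\Delta_0$, in some order, for a constant $\Delta_0>0$.

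**The trade-off.** Let $\mathbb P_\pm$ be the laws of the history in the two environments, and put $n=\mathbb E_+\sum_te(\pi_t)$. Using the better comparator in each environment and averaging gives

$$\frac{\operatorname{Reg}_++\operatorname{Reg}_-}{2\alpha}\ge\frac n2+\varepsilon T\Big(\Delta_0-\|z\|_1\mathrm{TV}(\mathbb P_+,\mathbb P_-)\Big).\tag{8}$$

A trial contributes to $\mathrm{KL}(\mathbb P_+\|\mathbb P_-)$ only if $c_t=2$ and $z\not\perp\mathcal S(\{a_t\})$. It then contributes $O(\varepsilon^2)$, because $u$ has full support. We apply Pinsker's inequality in each case, writing $C$ for a constant that depends on the game and $\mu$.

1. No trial contributes, so the total variation is zero. A constant $\varepsilon$ gives $\Omega(T)$.
2. A contributing action lies outside $[a]\cup[b]$. By fairness, such an action has probability at most $e(\pi_t)$ in group 2. So the right side of (8) is at least
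$$\frac n2+\varepsilon T\Delta_0-C\varepsilon^2T\sqrt n\ \ge\ \varepsilon T\Delta_0-\frac{C^2\varepsilon^4T^2}2.$$
Taking $\varepsilon$ to be a small multiple of $T^{-1/3}$ gives $\Omega(T^{2/3})$.
3. The total variation is at most $C\varepsilon\sqrt T$. Taking $\varepsilon$ to be a small multiple of $T^{-1/2}$ gives $\Omega(\sqrt T)$.

This completes the proof of Theorem 6.1. ∎
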